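\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Weighted Data Selection for Least Squares \\ (Between $d$ and $2d$ Points)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a least squares fit in $\R^d$ can be reproduced from $n$ weighted points of the data set. The worst-case ratio $F(d,n)$ between the resulting loss and the optimal loss is $d+1$ for $n=d$ and $1$ for $n\geq 2d$. Hanneke, Moran, Shlimovich and Yehudayoff asked for the values in between. We determine $F(d,n)-1$ up to a factor of four throughout this range, and we show that $F(d,n)=3-n/d$ whenever $3d/2\leq n\leq 2d$. Most of the paper is concerned with budgets close to $d$, where we prove that $F(d,d+k)=(1+o(1))\,d/(4k)$ whenever $1\leq k=o(d)$. We end with the data sets that attain these bounds. The exact value for general $d<n<3d/2$ remains open.
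\end{abstract}

\tableofcontents

\section{Introduction}
A learning rule can often be trained on a small, well chosen part of the data without a large increase in its loss. We study how small this part can be for \textit{linear least squares regression}. Let us start with the objects that appear in our results. A data set consists of finitely many pairs $(x_i,Y_i)\in\R^d\times\R$, and the loss of $w\in\R^d$ is
\[
L(w)=\sum_i (Y_i-\ip{x_i}{w})^2 .
\]
A selector, who sees all of the data, chooses a probability vector $\omega$ with at most $n$ non-zero entries. The learner returns the minimizer $w_\omega$ of $\sum_i\omega_i(Y_i-\ip{x_i}{w})^2$ that has the smallest norm. Our interest lies in
\[
F(d,n)=\sup\ \inf_\omega\ \frac{L(w_\omega)}{\min_w L(w)},
\]
where the supremum is taken over all data sets with $\min_w L(w)>0$.

It was shown in \cite{HMSY} that $F(d,n)$ is infinite for $n<d$, that $F(d,d)=d+1$, and that $F(d,n)=1$ for $n\geq 2d$. The whole transition from a loss that grows with the dimension to a perfect fit therefore takes place for $d<n<2d$. Determining $F$ in this range was posed as an open problem in \cite{OPEN}. We write $n=d+k$ throughout.

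\subsection{Trading dimensions for data points}
Each data point defines a hyperplane, namely the set of parameters that fit it exactly. A selector can remove dimensions from the problem in two ways. He can force the solution onto one of the hyperplanes. This takes one point per dimension, but it increases the loss. Or he can select $j+1$ points whose gradients span $j$ dimensions and have the origin in the relative interior of their convex hull. This leaves the loss unchanged, but it uses one of the $k$ additional points.

Using the first operation $d-k$ times, and the second afterwards, already gives the right order. For all $1\leq k\leq d$,
\[
\frac{d-k}{4k}\ \leq\ F(d,d+k)-1\ \leq\ \frac{d-k}{k+1}
\]
(Theorem \ref{thm:order}). When $k\geq d/2$ it is better to start with the second operation and to use it for as long as it removes at least two dimensions at a time. What is left then splits into orthogonal one-dimensional problems. This leads to the exact value $F(d,d+k)=2-k/d$ (Theorem \ref{thm:exact}).

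\subsection{Budgets close to $d$}
For small $k$ the two bounds above differ by a factor of up to four. Our main result, Theorem \ref{thm:main}, says that the lower bound is the correct one,
\[
F(d,d+k)=(1+o(1))\,\frac{d}{4k}\qquad\text{as } d/k\to\infty,\text{ uniformly in } k\geq 1.
\]
In particular, a single additional point lowers the worst-case ratio from $d+1$ to about $d/4$.

The lower bound comes from data that consists of $2k$ orthogonal blocks, of which the selector can repair only $k$. The difficulty is that a general data set has no blocks. We approach this in three steps.

First, we move to a nearby intersection of hyperplanes that minimizes a suitable potential. Minimality forces most of the remaining normal vectors into groups of near-duplicates, and these groups behave like orthonormal vectors. Each group carries a mass, which measures its residuals, and in the right scaling the total mass is at most about $d$.

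Second, we spend the additional points on covering as much mass as possible. If mass $H$ is covered and mass $U$ is not, then an exchange argument shows that one more point could cover at most $H/k$.

Third, we move at random to a low-dimensional face of the polytope that is cut out by the hyperplanes. The variance of this move is essentially at most $UH/k\leq (U+H)^2/(4k)$, which is where the constant comes from.

\subsection{Literature}
The closest work is that of Zhang \cite{ZHANG}. It proves $F(d,2d-1)=1+1/d$, a value that was announced in \cite{OPEN}, as well as $F(3,4)=5/3$ and $F(4,5)=2$. It also gives the lower bound $F(d,d+k)\geq 1+\Gamma_{d,k}$ for $1\leq k<d$, where
\begin{equation}\label{eq:gamma}
\Gamma_{d,k}=\max\Bigl\{\frac{s-k}{1/d_1+\ldots+1/d_s}\ :\ s>k,\ d_1+\ldots+d_s=d,\ d_j\in\{1,2,\ldots\}\Bigr\},
\end{equation}
shows that this bound is tight for data with an orthogonal block structure, and conjectures that it is tight in general. We report the content of \cite{HMSY,OPEN,ZHANG} from memory, and none of our proofs depends on these papers. The lower bound is not ours, and we prove it in Section \ref{sec:example} only for completeness. Our contribution lies in the upper bounds. They confirm the conjecture exactly for $k\geq d/2$, asymptotically for $k=o(d)$, and up to a factor of four everywhere. We do not prove the exact formula for $k<d/2$.

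The ratio $d+1$ for $d$ points is attained by volume sampling \cite{DW}. Spectral sparsification gives coresets with a ratio close to one once $n$ is a large multiple of $d$ \cite{BDM,CP}, but for $n=d+k\leq 2d$ the bound of \cite{BDM} is of order $d^2/k^2$. The threshold $2d$ comes from Steinitz's theorem on interior points of convex hulls, and building a positively spanning set from successive circuits is a classical technique \cite{DAVIS,REAY}.

Two of our constants are familiar from other contexts. The quantity $(d-k)/(k+1)$ appears in a bound of Akopyan and Karasev \cite{AK} on the distance from the John ellipsoid of a polytope to its $k$-dimensional faces. Proposition \ref{prop:greedy} and Lemma \ref{lem:faces} are in the same spirit. The quantity $1/(4k)$ is the sharp constant when the squared error of the best $k$-term approximation of a vector is bounded by its squared $\ell_1$-norm \cite[Thm.2.5]{FR}.

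\subsection{Preliminaries}
\paragraph{Normalization.} Let $\cE$ be the span of the $x_i$, so that $\dim\cE\leq d$. In our upper bounds the selected $x_i$ always span $\cE$. Then $w_\omega$ is the unique minimizer of the weighted loss in $\cE$, and this description is unaffected by invertible affine changes of the parameter. We can therefore assume that the residuals are $e_i(u)=b_i-\ip{x_i}{u}$, $u\in\cE$, with
\[
\sum_i\ip{x_i}{h}x_i=h \ \text{ for all } h\in\cE \qquad\text{and}\qquad L(u)=\sum_i e_i^2(u)=L_0+\|u\|^2 .
\]
If $P$ is the orthogonal projection onto a subspace $W$, then for all $h\in W$ and all real $\alpha_i$,
\begin{equation}\label{eq:frame}
\sum_i\ip{Px_i}{h}Px_i=h,\qquad \sum_i\|Px_i\|^2=\dim W,\qquad \Bigl\|\sum_i\alpha_iPx_i\Bigr\|^2\leq\sum_i\alpha_i^2 .
\end{equation}

\paragraph{Circuits.} A \textit{positive relation} among finitely many vectors $z_i$ is an identity $\sum_i y_iz_i=0$ in which all $y_i>0$. A \textit{circuit} is a minimal non-empty index set whose vectors have a positive relation. We use three standard facts (see, e.g., \cite{DAVIS}). A circuit $C$ of non-zero vectors spans a space of dimension $|C|-1\geq 1$. Every relation with non-negative coefficients is a finite sum of positive relations on circuits. Finally, by Stiemke's lemma, the $z_i$ have a positive relation if, and only if, every $h$ with $\ip{z_i}{h}\geq 0$ for all $i$ is orthogonal to all $z_i$.

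\section{Selecting data points and bounding the loss}
We start by describing parameters that a selector can produce. We then use this description to bound $F$ for all budgets, and to determine it for budgets of at least $3d/2$.

\subsection{Closed sets}\label{sec:closed}
In this subsection the $e_i=b_i-\ip{x_i}{\cdot}$ can be any finite family of affine functions whose $x_i$ span the space. For an index set $S$ let $W_S=\{x_i:i\in S\}^\perp$, and let $P_S$ be the orthogonal projection onto $W_S$. The \textit{surplus} of $S$ is $|S|-\dim\operatorname{span}\{x_i:i\in S\}$. An index $i$ is \textit{tight} at $u$ if $e_i(u)=0$.

We say that $S$ is \textit{closed at $u$} if $W_S$ contains every $h$ that fulfills
\begin{equation}\label{eq:closed}
\ip{x_i}{h}=0\ \text{ for all tight } i\in S,\qquad e_i(u)\ip{x_i}{h}\geq 0\ \text{ for all other } i\in S .
\end{equation}
Let $Z$ be the set of tight indices in $S$. Applying Stiemke's lemma in $W_Z$ shows that $S$ is closed at $u$ if, and only if, there are numbers $y_i$ with
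\begin{equation}\label{eq:dual}
\sum_{i\in S}y_ix_i=0\qquad\text{and}\qquad y_ie_i(u)>0\ \text{ for all } i\in S\setminus Z .
\end{equation}
We call $u$ \textit{$k$-selectable} if some $S$ with $W_S=\{0\}$ and surplus at most $k$ is closed at $u$. For a data set in $\R^d$ such an $S$ has at most $d+k$ elements. The next lemma shows that it suffices to find $k$-selectable points of small loss.

\begin{lemma}\label{lem:select}
If $S$ is closed at $u$ and $W_S=\{0\}$, then $u$ is a limit of weighted least squares solutions with positive weights on $S$.
\end{lemma}
\begin{proof}
Take $y$ as in \eqref{eq:dual}. Use the weights $\omega_i=y_i/e_i(u)$ on $S\setminus Z$ and a common weight $M>0$ on $Z$. Normalizing the weights does not change the solution. The weighted loss at $u+h$ exceeds the one at $u$ by
\[
\sum_{i\in S\setminus Z}\omega_i\ip{x_i}{h}^2+\sum_{i\in Z}\bigl(M\ip{x_i}{h}^2+2y_i\ip{x_i}{h}\bigr).
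\]
This is at most zero for the minimizing $h$. Since $Ma^2+2ya\geq Ma^2/2-2y^2/M$, it follows that
\[
\sum_{i\in S\setminus Z}\omega_i\ip{x_i}{h}^2+\frac M2\sum_{i\in Z}\ip{x_i}{h}^2\leq\frac2M\sum_{i\in Z}y_i^2 .
\]
Hence, $h\to0$ as $M\to\infty$.
\end{proof}

The empty set is closed everywhere, and a set $S$ that is closed at $u$ is closed on all of $u+W_S$. Such a set can be enlarged in two ways.
\begin{itemize}
\item[(T)] If $i$ is tight at $u$ and $P_Sx_i\neq0$, then $S\cup\{i\}$ is closed at $u$. The surplus stays the same and $\dim W_S$ falls by one.
\item[(C)] If $C$ is a circuit among the non-zero vectors $e_i(u)P_Sx_i$, then $S\cup C$ is closed at $u$. The surplus grows by one and $\dim W_S$ falls by $|C|-1$.
\end{itemize}
Indeed, an $h$ that fulfills \eqref{eq:closed} for the larger set lies in $W_S$. It is orthogonal to the new vectors by assumption in case (T), and because of the positive relation in case (C).

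\begin{lemma}\label{lem:finish}
Let $S$ be closed at $u$ with surplus $s$. Assume that $\sum_iy_iP_Sx_i=0$, where the sum runs over all indices and $y_ie_i(u)>0$ whenever $i$ is not tight. Then $u$ is $(s+\dim W_S)$-selectable.
\end{lemma}
\begin{proof}
If $W_S\neq\{0\}$ and (T) does not apply, then the non-zero vectors $e_i(u)P_Sx_i$ have a positive relation and (C) applies. Either step preserves the assumption, lowers the dimension, and adds at most one to the surplus.
\end{proof}

In particular, the lemma applies with $y_i=e_i(u)$ whenever $u$ minimizes $L$ on $u+W_S$. We will also need to make closed sets smaller.

\begin{lemma}\label{lem:delete}
If $S$ is closed at $u$ with surplus $s\geq1$, then there are pairwise disjoint sets $A_1,\ldots,A_s\subset S$ such that each $S\setminus A_l$ is closed at $u$ and has surplus at most $s-1$.
\end{lemma}
\begin{proof}
The space $D=\{y\in\R^S:\sum_iy_ix_i=0\}$ has dimension $s$. Let $D_0$ consist of the elements of $D$ that are supported on $Z$, and let $s_0=\dim D_0$.

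\textbf{(a)} At least $s_0$ indices occur in the support of some element of $D_0$. Deleting one of them does not change the span of $\{x_i:i\in Z\}$. The set therefore stays closed and its surplus falls. This gives $s_0$ singletons in $Z$.

\textbf{(b)} By \eqref{eq:dual}, the cone $\{y\in D:y_ie_i(u)\geq0\text{ for all }i\in S\}$ has full dimension in $D$. Its lineality space is $D_0$, so it has at least $s-s_0$ facets. For a given facet let $A$ be the non-empty set of those $i\in S\setminus Z$ for which $y_i$ vanishes on the facet. None of these coordinates vanishes on all of $D$. Hence, different facets give disjoint sets, and the relations supported on $S\setminus A$ form a proper subspace of $D$. Finally, a point in the relative interior of the facet fulfills \eqref{eq:dual} for $S\setminus A$.
\end{proof}

\subsection{A bound for all budgets}
We come back to a normalized data set. Let $S$ be closed at $u$ with surplus zero, and let $t=\dim W_S$. After lowering the loss if necessary, we can assume that $u$ minimizes $L$ on $u+W_S$. Then $L(u+h)=L(u)+\|h\|^2$ for all $h\in W_S$.

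When $t\geq 1$, Equation \eqref{eq:frame} shows that there is an $i$ with $P_Sx_i\neq0$ and $e_i^2(u)/\|P_Sx_i\|^2\leq L(u)/t$. Moving by $h=e_i(u)P_Sx_i/\|P_Sx_i\|^2$ makes $i$ tight, and we can apply (T). This lowers the dimension to $t-1$ and multiplies the loss by at most $(t+1)/t$. We repeat this until the dimension is at most $k$ and then apply Lemma \ref{lem:finish}. The factors telescope, and we arrive at the following proposition.

\begin{proposition}\label{prop:greedy}
If $S$ is closed at $u$ with surplus zero and $t=\dim W_S$, then there is a $k$-selectable point with loss at most $L(u)\max\{1,(t+1)/(k+1)\}$.
\end{proposition}

\begin{theorem}\label{thm:order}
For all $1\leq k\leq d$,
\[
\frac{d-k}{4k}\leq F(d,d+k)-1\leq\frac{d-k}{k+1}.
\]
\end{theorem}
\begin{proof}
For the upper bound use Proposition \ref{prop:greedy} with $u=0$ and $S=\emptyset$, together with Lemma \ref{lem:select}. The lower bound is part of Proposition \ref{prop:lower} below.
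\end{proof}

\subsection{Budgets of at least $3d/2$}
With $k\geq d/2$ we have one additional point for every two dimensions. Circuits that span two or more dimensions are then always affordable, and without such circuits the data has a very rigid form.

\begin{theorem}\label{thm:exact}
If $3d/2\leq n\leq2d$, then $F(d,n)=3-n/d$.
\end{theorem}
\begin{proof}
The lower bound is again part of Proposition \ref{prop:lower}. For the upper bound we prove the following claim by induction on $t=\dim W_S$. Let $S$ be closed at $u$ with surplus $s$, let $u$ minimize $L$ on $u+W_S$, let $\theta\in[1/2,1]$, and let $\kappa\geq\theta t$ be an integer. Then some $(s+\kappa)$-selectable point has loss at most $(2-\theta)L(u)$. The theorem follows with $S=\emptyset$, $u=0$, $\kappa=n-d$ and $\theta=\kappa/d$.

\textbf{(a)} If $\kappa\geq t$, the claim follows from Lemma \ref{lem:finish}. If (T) applies, we use it together with the induction hypothesis. We do the same if (C) applies to a circuit with $j=|C|-1\geq2$, which is possible because $\kappa-1\geq\theta t-1\geq\theta(t-j)$.

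\textbf{(b)} In the remaining case, the vectors $e_i(u)P_Sx_i$ with $P_Sx_i\neq0$ are non-zero, they sum to zero, and all their circuits are pairs. Each line that is spanned by one of these vectors therefore contains such vectors in both directions. The lines are linearly independent. Otherwise, a minimal dependent family would consist of at least three lines, and choosing the appropriate direction on each would give a circuit with at least three elements.

Hence, there are exactly $t$ lines. Let $q_1,\ldots,q_t$ be unit vectors on them, and let $\gamma_j$ be the sum of the $\|P_Sx_i\|^2$ on line $j$. By \eqref{eq:frame}, $\sum_j\gamma_jq_jq_j^\top$ is the identity on $W_S$. The square matrix with columns $\gamma_j^{1/2}q_j$ is therefore orthogonal, which means that the lines are orthogonal and that all $\gamma_j=1$.

\textbf{(c)} Let $L_j$ be the sum of the $e_i^2(u)$ on line $j$. Since $\gamma_j=1$, some index on this line can be made tight by a move along $q_j$ of squared length at most $L_j$. Such a move does not affect the other lines. We make these moves for the $t-\kappa$ lines with the smallest $L_j$, which adds at most $(1-\kappa/t)L(u)\leq(1-\theta)L(u)$ to the loss. After applying (T) to the new tight indices, $\kappa$ dimensions are left, and the new point minimizes $L$ along them. Lemma \ref{lem:finish} finishes the proof.
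\end{proof}

\section{Locating a good point when the budget is close to $d$}
We begin with a lemma about polytopes that will take care of an error term. In Sections \ref{sec:subspace} and \ref{sec:groups} we find a nearby affine subspace on which the data is almost orthogonal. In Section \ref{sec:spend} we decide where to spend the additional points, and in Section \ref{sec:together} we combine these results.

\subsection{Moving to the faces of a polytope}
\begin{lemma}\label{lem:faces}
Let $Q$ be a polytope, and let $\nu_i$ be finitely many affine functions with $\nu_i\geq0$ and $\sum_i\nu_i\leq M$ on $Q$. For vectors $\zeta_i$ of norm at most one define
\[
\Xi(w)=\sum_i\nu_i(w)\zeta_i\qquad\text{and}\qquad\beta(w)=\sum_i\nu_i(w)\|\zeta_i\| .
\]
For every $v\in Q$ and every integer $\kappa\geq0$ there is a finitely valued random point $w$ with $E(w)=v$ that always lies in a face of $Q$ of dimension at most $\kappa$ and fulfills
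\[
E\|\Xi(w)-\Xi(v)\|^2\leq\frac{4M\beta(v)}{\kappa+1}.
\]
\end{lemma}
\begin{proof}
\textbf{(a)} Let $v$ lie in the relative interior of a face $Q'$ of dimension $t\geq1$. We claim that there is a finitely valued $w$ in the relative boundary $\partial Q'$ with $E(w)=v$ and $E\|\Xi(w)-\Xi(v)\|^2\leq2M\beta(v)/t^2$.

If $\Xi$ is constant along some chord of $Q'$ through $v$, we use the end points of that chord. Otherwise, we identify $Q'$ with its image under the injective map $\Xi-\Xi(v)$, so that $v=0$, and we work in the span of this image.

The lower boundary of the compact convex hull of $\{(w,\|w\|^2):w\in\partial Q'\}$ is a convex function on $Q'$. Its value $c>0$ at the origin equals $E\|w\|^2$ for some finitely valued $w\in\partial Q'$ with mean zero. Let $2o$ be a subgradient at the origin. Then $\|w\|^2\geq c+2\ip{o}{w}$ on $\partial Q'$. In other words, the open ball with center $o$ and radius $a=(c+\|o\|^2)^{1/2}$ misses $\partial Q'$. This ball contains the origin and therefore lies in $Q'$.

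Write $\nu_i(w)=\nu_i(0)+\ip{\alpha_i}{w}$, with $\alpha_i$ in the span of $Q'$. Since $\nu_i\geq0$ on the ball,
\[
\nu_i(o)\geq a\|\alpha_i\|\qquad\text{and}\qquad\nu_i(0)\geq(a-\|o\|)\|\alpha_i\| .
\]
Taking the trace in the identity $w=\sum_i\ip{\alpha_i}{w}\zeta_i$ gives $t\leq\sum_i\|\alpha_i\|\|\zeta_i\|$. Hence, $ta\leq M$ and $t(a-\|o\|)\leq\beta(v)$. The claim follows from $c\leq2a(a-\|o\|)$.

\textbf{(b)} Go through $t=\dim Q,\ldots,\kappa+1$. Apply (a) if the current point lies in the relative interior of a $t$-dimensional face, and stay put otherwise. This defines a martingale. The increments of $\Xi$ are therefore orthogonal, and the expectation of $\beta$ stays equal to $\beta(v)$. The lemma follows from $\sum_{t>\kappa}t^{-2}\leq2/(\kappa+1)$.
\end{proof}

\subsection{Choosing an affine subspace}\label{sec:subspace}
For the rest of this section we scale the labels so that $L_0=d$, and we let
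\[
R=(d/k)^{1/2},\qquad\eta=\frac{\log4}{\log R},\qquad\eps=\eta^{1/5}.
\]
We assume that $d/k$ is so large that $\eps\leq1/4$. All $o(1)$ terms refer to $d/k\to\infty$ and do not depend on the data. Our aim is a $k$-selectable point with loss at most $(1+o(1))d^2/(4k)$. Terms of order $dR=R^{-1}d^2/k$ are negligible for this purpose.

A set of surplus zero is closed at $u$ exactly when all of its indices are tight at $u$. For such pairs $(u,S)$ and $r\in[1,R]$ consider the potential
\begin{align*}
G(u,S,r)&=\frac1r\sum_i\bigl(|e_i(u)|+r\|P_Sx_i\|\bigr)^2\\
&=\frac{L(u)}{r}+2\sum_i|e_i(u)|\,\|P_Sx_i\|+r\dim W_S .
\end{align*}
There are finitely many $S$ and $L$ is coercive, so $r^\eta G(u,S,r)$ has a minimizer $(u_0,S_0,r)$. We write $G$, $W$ and $P$ for the corresponding potential, subspace and projection, and we let $t=\dim W$. Comparing with $(0,\emptyset,1)$ gives $r^\eta G\leq4d$. In particular,
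\begin{equation}\label{eq:G}
G\leq4d\qquad\text{and}\qquad L(u_0)\leq4dR .
\end{equation}
If $tL(u_0)\leq d^2/4$, then Proposition \ref{prop:greedy} provides a $k$-selectable point with loss at most $4dR+d^2/(4k)$, and we are done. \textit{We assume from now on that $tL(u_0)>d^2/4$.} Then $t\geq1$ and $G\geq2(tL(u_0))^{1/2}>d$. It follows that $r^\eta<4$, that is, $r<R$.

\paragraph{The reduced problem.} Let $I=\{i:Px_i\neq0\}$. No $i\in I$ is tight at $u_0$, since adding it to $S_0$ would lower $G$. For $i\in I$ and $v\in W$ let
\[
\ell_i=\|Px_i\|^2,\qquad a_i=\operatorname{sign}(e_i(u_0))\frac{Px_i}{\|Px_i\|},\qquad\rho_i=\frac{|e_i(u_0)|}{\|Px_i\|},\qquad\rho_i(v)=\rho_i-\ip{a_i}{v}.
\]
Thus $a_i$ is the unit normal of the $i$-th hyperplane within $u_0+W$, and $\rho_i$ is its distance from $u_0$. From now on, sums over $i$ run over $I$. With $c_{ij}=\ip{a_i}{a_j}$, Equation \eqref{eq:frame} gives
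\[
\sum_i\ell_i\ip{a_i}{v}a_i=v,\qquad\sum_i\ell_i=t,\qquad\sum_i\ell_ic_{ij}^2=1 .
\]
Since $e_i(u_0+v)=\pm\ell_i^{1/2}\rho_i(v)$, we can apply Section \ref{sec:closed} to the \textit{reduced family} of functions $\rho_i(\cdot)$ on $W$. If $v$ is $k$-selectable for this family, then adding $S_0$ shows that $u_0+v$ is $k$-selectable for the data set.

We now use the minimality of $(u_0,S_0,r)$ in three ways.

\paragraph{Varying $u$.} The gradient of $G$ along $W$ vanishes at $u_0$, which means that
\begin{equation}\label{eq:balance}
\sum_i\ell_i(\rho_i+r)a_i=0 .
\end{equation}

\paragraph{Varying $r$.} Since $r<R$, the derivative of $r^\eta G$ in $r$ is non-negative. Hence,
\begin{equation}\label{eq:equal}
\sum_i\ell_i(\rho_i^2-r^2)\leq L(u_0)-r^2t\leq\eta rG\leq4\eta dr .
\end{equation}

\paragraph{Adding a hyperplane.} Fix $j\in I$ and compare with $(u_0+\rho_ja_j,S_0\cup\{j\},r)$. Let $A_i=\rho_i-c_{ij}\rho_j$ and $\sigma_i=(1-c_{ij}^2)^{1/2}$. In $rG$ the sum $\sum_i\ell_i(\rho_i+r)^2$ is replaced by
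\[
\sum_i\ell_i(|A_i|+r\sigma_i)^2=\sum_i\ell_i(A_i+r)^2-r^2+2r\sum_i\ell_i(\sigma_i|A_i|-A_i).
\]
By \eqref{eq:balance}, the first sum on the right equals $\sum_i\ell_i(\rho_i+r)^2+\rho_j^2$. Therefore,
\begin{equation}\label{eq:step}
0\leq\rho_j^2-r^2+2r\sum_i\ell_i(\sigma_i|A_i|-A_i).
\end{equation}
When $\rho_j$ is the smallest of the distances, all $A_i$ are non-negative and the last sum is at most zero. It follows that
\[
\rho_i\geq r\qquad\text{for all } i\in I .
\]
For general $j$ write $\rho_j=r(1+z)$ with $z\geq0$. Dropping the indices, we claim that
\begin{equation}\label{eq:pointwise}
\sigma|A|-A\leq-r(1-\sigma)(1-c)+2rc^2z(1+z).
\end{equation}
To see this, note that $A\geq r(1-c)-rcz$. The map $A\mapsto\sigma|A|-A$ is non-increasing and equals $-r(1-\sigma)(1-c)$ at $A=r(1-c)$. This settles the case $c\leq0$. If $0<c\leq1/(1+z)$, then $r(1-c)-rcz\geq0$, and the error is at most $(1-\sigma)rcz\leq rc^2z$. If $c>1/(1+z)$, we use that the map is $2$-Lipschitz, and the error is at most $2rcz\leq2rc^2z(1+z)$.

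Substituting \eqref{eq:pointwise} into \eqref{eq:step} and using $2(1-\sigma)\geq c^2$ yields
\begin{equation}\label{eq:cubic}
\sum_i\ell_ic_{ij}^2(1-c_{ij})\leq6z+5z^2\leq5\,\frac{\rho_j^2-r^2}{r^2}.
\end{equation}
In words, when $\rho_j$ is close to $r$, almost all of the sum $\sum_i\ell_ic_{ij}^2=1$ comes from near-duplicates of $a_j$.

\subsection{Grouping the hyperplanes}\label{sec:groups}
Consider the set
\[
K=\{v\in W:\rho_i(v)\geq0\text{ for all }i\in I\},
\]
and call $\nu_i(v)=\ell_i\rho_i(v)$ the \textit{mass} of $i$ at $v$. By \eqref{eq:balance}, the sum $\sum_i(\rho_i+r)\nu_i(v)$ does not depend on $v$. Using $\rho_i\geq r$ together with \eqref{eq:G} and \eqref{eq:equal}, we find that for all $v\in K$,
\begin{equation}\label{eq:total}
\sum_i\nu_i(v)\leq\frac1{2r}\sum_i\ell_i(\rho_i+r)\rho_i=\frac1{4r}\sum_i\ell_i\bigl((\rho_i+r)^2+\rho_i^2-r^2\bigr)\leq(1+\eta)d .
\end{equation}
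Since the $a_i$ span $W$, this also shows that $K$ is a polytope.

Call $i$ \textit{good} if $\rho_i^2-r^2\leq\eps^4r^2/10$, and \textit{bad} otherwise. For a bad index, $\rho_i\leq\rho_i^2/r\leq11\eps^{-4}(\rho_i^2-r^2)/r$. By \eqref{eq:equal}, the bad indices therefore have total mass at most $44\eps d$ at $v=0$.

Choose a maximal set $J$ of good indices whose normals have pairwise distances greater than $2\eps$. Assign each good $i$ to one $j\in J$ with $\|a_i-a_j\|\leq2\eps$, and let the \textit{group} $I_j$ consist of the indices assigned to $j$. The sets $B_j=\{i\in I:\|a_i-a_j\|\leq\eps\}$, $j\in J$, are disjoint. Define
\[
f_j=\sum_{i\in B_j}\ell_ic_{ij}a_i .
\]
The inequality in \eqref{eq:frame} shows that
\[
\Bigl\|\sum_{j\in J}\alpha_jf_j\Bigr\|^2\leq\sum_{j\in J}\alpha_j^2\sum_{i\in B_j}\ell_ic_{ij}^2\leq\sum_{j\in J}\alpha_j^2 .
\]
Outside $B_j$ we have $1-c_{ij}>\eps^2/2$. The same inequality and \eqref{eq:cubic} give
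\[
\|a_j-f_j\|^2=\Bigl\|\sum_{i\notin B_j}\ell_ic_{ij}a_i\Bigr\|^2\leq\sum_{i\notin B_j}\ell_ic_{ij}^2\leq\frac{2}{\eps^2}\cdot\frac{\eps^4}{2}=\eps^2 .
\]
We collect these properties for later use.

\begin{proposition}\label{prop:groups}
The bad indices fulfill $\sum_{i\text{ bad}}\nu_i(0)\leq44\eps d$. The good indices are partitioned into groups $I_j$, $j\in J$, with $\|a_i-a_{i'}\|\leq4\eps$ and $\|a_i-f_j\|\leq3\eps$ for all $i,i'\in I_j$. Furthermore, $\|\sum_j\alpha_jf_j\|^2\leq\sum_j\alpha_j^2$ for all real $\alpha_j$.
\end{proposition}

\subsection{Spending the additional points}\label{sec:spend}
We reserve $k_2=\lfloor\eps^{1/4}k\rfloor$ points for the error term and spend the other $k_1=k-k_2\geq1$ now. Let $m_j(v)=\sum_{i\in I_j}\nu_i(v)$ be the mass of group $j$. A set $T\subset I$ \textit{hits} this group if $T\cap I_j\neq\emptyset$. Let $H(v,T)$ be the total mass at $v$ of the groups that are hit by $T$, and let $U(v,T)$ be the total mass of the other groups.

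We want to make $U$ small without moving far and without shifting mass onto the bad indices. To this end we use the penalty
\[
\Psi(v)=\frac1r\sum_i\ell_i\rho_i^2(v)+\frac1\eps\sum_{i\text{ bad}}\nu_i(v).
\]
By \eqref{eq:G} and Proposition \ref{prop:groups}, $\Psi(0)\leq48d$. For $\lambda>0$ let $\varphi(\lambda)$ be the minimum of
\[
U(v,T)+\lambda\Psi(v)
\]
over all $v\in K$ and all $T\subset I$ that are closed at $v$ with surplus at most $k_1$, both with respect to the reduced family. The minimum exists: by \eqref{eq:closed}, a set that is closed along a convergent sequence in $K$ is also closed at the limit, where there can only be more tight indices.

\paragraph{Choosing $\lambda$.} Comparing with $(0,\emptyset)$ gives $\varphi(1)\leq50d$. Let $q=\lfloor\log_2\eps^{-1/2}\rfloor\geq1$. Since $\varphi\geq0$, one of the values $\lambda=1,1/2,\ldots,2^{1-q}$ fulfills $\varphi(\lambda)-\varphi(\lambda/2)\leq50d/q$. We fix this $\lambda$ and note that $\lambda\geq\eps^{1/2}$. We also fix a minimizer $(v,T)$ for which $T$ is as large as possible, and we write $U$ and $H$ for its two masses. Since $\varphi(\lambda/2)\leq\varphi(\lambda)-\lambda\Psi(v)/2$,
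\begin{equation}\label{eq:penalty}
\lambda\Psi(v)\leq100d/q\qquad\text{and}\qquad\Psi(v)\leq100\eps^{-1/2}d .
\end{equation}

\paragraph{The remaining mass is balanced.} Let $W'$ be the orthogonal complement of $\{a_i:i\in T\}$ in $W$, let $P'$ be the projection onto $W'$, and let $I'=\{i\in I:P'a_i\neq0\}$. No index in $I'$ is tight at $v$, since (T) would otherwise give a minimizer with a larger $T$. Hence, $v$ can be moved a little in every direction of $W'$, and the gradient of the objective along $W'$ vanishes. This means that
\begin{equation}\label{eq:relation}
\sum_{i\in I'}y_iP'a_i=0,\qquad y_i=\ell_i\Bigl(\chi_i+\frac{2\lambda}{r}\rho_i(v)+\frac\lambda\eps\chi_i'\Bigr),
\end{equation}
where $\chi_i$ indicates that $i$ lies in a group that is not hit by $T$, and $\chi'_i$ indicates that $i$ is bad. Observe that
\begin{equation}\label{eq:relmass}
\sum_{i\in I'}y_i\rho_i(v)\leq U+2\lambda\Psi(v).
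\end{equation}

\paragraph{No circuit covers much.} Let $C\subset I'$ be a circuit of the vectors $P'a_i$. Let $g(C)$ be the total mass at $v$ of the groups that are hit by $C$ but not by $T$. We claim that
\begin{equation}\label{eq:gain}
g(C)\leq H/k_1 .
\end{equation}
By (C), the set $T\cup C$ is closed at $v$. Minimality implies that no set which is closed at $v$ and has surplus at most $k_1$ hits more mass than $H$. So $g(C)=0$ unless $T\cup C$ has surplus $k_1+1$. In that case we apply Lemma \ref{lem:delete} to $T\cup C$. The $k_1+1$ deleted sets are disjoint, so each group is lost in at most one of the deletions. One of them therefore retains mass at least $k_1(H+g(C))/(k_1+1)$. This quantity cannot exceed $H$, which proves \eqref{eq:gain}.

\subsection{Bounding the loss}\label{sec:together}
It remains to remove the dimensions of $W'$.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is an $M_\delta$ such that for all integers $k\geq1$ and $d\geq M_\delta k$,
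\[
\frac{d}{4k}\leq F(d,d+k)\leq(1+\delta)\frac{d}{4k}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:order}. For the upper bound, the case $tL(u_0)\leq d^2/4$ was settled in Section \ref{sec:subspace}. In the other case we use the objects constructed above.

\textbf{(a) The random point.} Let $\zeta_i=P'(a_i-f_j)$ if $i$ lies in a group $I_j$ that is not hit by $T$, and let $\zeta_i=P'a_i$ otherwise. A group that is hit contains an index $i'$ with $P'a_{i'}=0$. By Proposition \ref{prop:groups}, we therefore have $\|\zeta_i\|\leq4\eps\leq1$ for all good $i$. For bad $i$ we have $\|\zeta_i\|\leq1$.

Apply Lemma \ref{lem:faces} to $Q=K\cap(v+W')$, with the masses $\nu_i$, with $M=2d$ and with $\kappa=k_2$. Let $w$ be the resulting random point. By \eqref{eq:total} and \eqref{eq:penalty},
\[
\beta(v)\leq8\eps d+\eps\Psi(v)\leq108\eps^{1/2}d .
\]
Since $k_2+1\geq\eps^{1/4}k$, it follows that
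\begin{equation}\label{eq:noise}
E\|\Xi(w)-\Xi(v)\|^2\leq864\,\eps^{1/4}d^2/k .
\end{equation}

\textbf{(b) Selectability.} The set $T$ is closed at $w$. Apply (T) at $w$ for as long as possible. The remaining subspace is then the direction space of the smallest face of $Q$ that contains $w$, so its dimension is at most $k_2$. Lemma \ref{lem:finish}, with the relation \eqref{eq:balance}, shows that $w$ is $(k_1+k_2)$-selectable for the reduced family. Hence, $u_0+w$ is always $k$-selectable.

\textbf{(c) The main term.} Let $J'\subset J$ index the groups that are not hit by $T$. We have $v-w=\sum_i(\nu_i(w)-\nu_i(v))a_i$, and applying $P'$ gives
\begin{equation}\label{eq:split}
v-w=P'\sum_{j\in J'}\bigl(m_j(w)-m_j(v)\bigr)f_j+\Xi(w)-\Xi(v).
\end{equation}
By Proposition \ref{prop:groups}, the expected squared norm of the first term is at most $\sum_{j\in J'}\operatorname{Var}m_j(w)$.

Write the relation \eqref{eq:relation} as a sum of positive relations $y^C$ on circuits $C$. For each of these circuits, $M_C=\sum_{i\in C}y_i^C\rho_i(\cdot)$ is constant on $Q$ and is a sum of non-negative terms. By \eqref{eq:relmass}, $\sum_CM_C\leq U+2\lambda\Psi(v)$.

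For $j\in J'$ let $m_j'=\sum_{i\in I_j\cap I'}\nu_i$, which differs from $m_j$ by a constant on $Q$. Since $\ell_i\leq y_i$ for $i\in I_j\cap I'$,
\[
0\leq m'_j(w)\leq\sum_{i\in I_j\cap I'}y_i\rho_i(w)\leq\sum_{C\text{ hits }j}M_C .
\]
Furthermore, $E(m'_j(w))=m'_j(v)\leq m_j(v)$. Bounding the second moment of $m_j'(w)$ by its mean times its largest value, we get
\[
\operatorname{Var}m_j(w)\leq m_j(v)\sum_{C\text{ hits }j}M_C .
\]
We sum over $j\in J'$ and use \eqref{eq:gain}, followed by \eqref{eq:total} and \eqref{eq:penalty}:
\begin{align*}
\sum_{j\in J'}\operatorname{Var}m_j(w)&\leq\sum_CM_C\,g(C)\leq\frac{(U+2\lambda\Psi(v))H}{k_1}\\
&\leq\frac{(U+H+2\lambda\Psi(v))^2}{4k_1}\leq\frac{(1+\eta+200/q)^2}{1-\eps^{1/4}}\cdot\frac{d^2}{4k}.
\end{align*}

\textbf{(d) The loss.} Combining (c) with \eqref{eq:noise}, \eqref{eq:split} and Minkowski's inequality shows that $E\|w-v\|^2\leq(1+o(1))d^2/(4k)$. Fix a value of $w$ for which $\|w-v\|^2$ does not exceed its expectation. By \eqref{eq:G}, $\|u_0\|^2\leq4dR$. Also,
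\[
\|v\|^2=\sum_i\ell_i(\rho_i-\rho_i(v))^2\leq r\bigl(\Psi(0)+\Psi(v)\bigr)\leq148\,\eps^{-1/2}dR .
\]
Both bounds are $o(d^2/k)$ because $\eps^{1/2}R\to\infty$. Hence, $\|u_0+w\|^2\leq(1+o(1))d^2/(4k)$ and
\[
\frac{L(u_0+w)}{L_0}=1+\frac{\|u_0+w\|^2}{d}\leq(1+o(1))\frac{d}{4k}.
\]
The theorem now follows from (b) and Lemma \ref{lem:select}.
\end{proof}

\section{Example: Orthogonal simplices}\label{sec:example}
In this last section we prove the lower bounds that were used above. The first of them is the bound of \cite{ZHANG}, and the other two are consequences of it.

\paragraph{The construction idea.} We split $\R^d$ into $s$ orthogonal blocks and place a regular simplex in each of them. A block of dimension $d_j$ needs all of its $d_j+1$ points to be fitted well, so a budget of $d+k$ leaves at least $s-k$ blocks incomplete. The residuals are scaled so that all incomplete blocks are equally costly. Finally, the optimal parameter is placed far away, which makes it useless to give up a block altogether.

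\begin{proposition}\label{prop:lower}
For $1\leq k<d$, and with $\Gamma_{d,k}$ as in \eqref{eq:gamma},
\[
F(d,d+k)-1\ \geq\ \Gamma_{d,k}\ \geq\ \max\Bigl\{\frac{d-k}{d},\frac{d-k}{4k}\Bigr\}.
\]
For $k=d$ the inequality between the outer terms holds trivially.
\end{proposition}
\begin{proof}
\textbf{(a)} Let $s>k$ and write $\R^d=\R^{d_1}\oplus\ldots\oplus\R^{d_s}$. Identify $\R^{d_j}$ with the orthogonal complement of the all-ones vector in $\R^{d_j+1}$, and let $x_{j,0},\ldots,x_{j,d_j}$ be the projections of the standard basis onto it. These vectors sum to zero, $\sum_ix_{j,i}x_{j,i}^\top$ is the identity on the block, and $\ip{x_{j,i}}{x_{j,l}}=\delta_{il}-1/(d_j+1)$.

Choose $w^*$ such that its component in each block $j$ has distance at least $s^{1/2}$ from every subspace that is spanned by fewer than $d_j$ of the $x_{j,i}$. This is possible because there are only finitely many such subspaces and all of them are proper. Let
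\[
Y_{j,i}=\ip{x_{j,i}}{w^*}+b_j,\qquad b_j=(d_j(d_j+1))^{-1/2}.
\]
Then $L(w)=\sum_j1/d_j+\|w-w^*\|^2$.

\textbf{(b)} The minimum norm solution is computed block by block. If some block $j$ has fewer than $d_j$ points of positive weight, then the solution in this block lies in their span, and $\|w_\omega-w^*\|^2\geq s$.

Otherwise, at least $s-k$ blocks have exactly $d_j$ points of positive weight. In such a block these points are interpolated. If $i$ is the missing index, then the component of $w_\omega-w^*$ is $-(d_j+1)b_jx_{j,i}$, which has norm one. In both cases $\|w_\omega-w^*\|^2\geq s-k$, and the first inequality follows.

\textbf{(c)} The choice $s=d$ gives $\Gamma_{d,k}\geq(d-k)/d$, which is at least $(d-k)/(4k)$ when $2k>d$. When $2k\leq d$, let $s=2k$, $\mu=d/s$ and $m=\lfloor\mu\rfloor$, and choose all $d_j$ in $\{m,m+1\}$. For these two values $1/d_j=(2m+1-d_j)/(m(m+1))$. Since $(\mu-1/2)(2m+1-\mu)\leq(m+1/4)^2\leq m(m+1)$, we obtain
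\[
\Gamma_{d,k}\geq\frac{m(m+1)}{2(2m+1-\mu)}\geq\frac{\mu-1/2}{2}=\frac{d-k}{4k}.\qedhere
\]
\end{proof}

\end{document}
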